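\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\sR}{\mathsf{R}}
\def\eps{\epsilon}

\title{Testing short-range entanglement\\ with a constant number of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many copies of an $n$-qubit state are needed to recognize that its circuit complexity is low? The known tests learn the state from its marginals and consume polynomially many copies. We show that on a lattice of any fixed dimension, the number of copies need not depend on $n$. Using $\poly(D)+O(1/\eps^2)$ copies, our test accepts every output of a depth-$D$ circuit, and rejects every state that is $\eps$-far in global trace distance from all states that can be prepared, with ancillas, within light cones of radius $O(D\log(n/\eps))$. For constant $D$ it measures at most two copies at a time, and it runs in polynomial time on the chain and the square lattice. We also determine the trade-off between copies and radius. For constant $D\geq3$ and constant $\eps$, separating depth $D$ from radius $r$ takes $n^{\Theta(1/r)}$ copies, from constant $r$ up to logarithmic $r$. On the chain, separating depth $D$ from a larger depth $D'$ takes $n^{\Theta(1/\log D')}$ copies. The test extends the product test of Harrow and Montanaro: it tolerates failed swap tests, as long as they form a syndrome that a local matching decoder can correct.
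\end{abstract}

\newpage
\section{Introduction}

The outputs of shallow, geometrically local circuits are the standard model of short-range entanglement, and they define the trivial phase of matter~\cite{CGW10}. Deciding whether an unknown state is of this kind is therefore a basic task both in complexity theory and in many-body physics. The question is global. A single entangled pair shared by two distant sites can place a state far from every shallow circuit output, and so can a superposition of many weak correlations, none of which is noticeable by itself.

Yu and Wei~\cite{YW23} showed that a shallow circuit output is robustly determined by its marginals; see also~\cite{RF21}. They deduced a test of circuit complexity which, at constant depth, uses $O(n^2\log n/\eps^4)$ copies, and they pointed to the tomography of product states as a reason to expect that $\Omega(n/\eps^2)$ copies are necessary. Landau and Liu~\cite{LL24} gave a polynomial-time test on $d$-dimensional lattices by allowing a gap between the two cases. With $\widetilde O(n^4/\eps^4)$ copies, it separates constant depth $D$ from states that are far from every output of a circuit of depth $(2d+1)D$ with ancillas. Related reconstruction algorithms appear in~\cite{HLB24,KKR24}. All of these methods learn the state, so none can use a sublinear number of copies. Entanglement witnesses, such as the Bell sampling test of~\cite{HG24}, can show that a state is deep but do not certify that it is shallow.

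One case is known to be far cheaper. The product test recognizes pure product states from $O(1/\eps^2)$ copies, whatever the number of parties~\cite{HM13,SW22,BJW26}. This has looked like an exception: testing matrix product states of bond dimension two already takes $\Omega(\sqrt n)$ copies~\cite{SW22}.

This paper shows that, once a gap is allowed, \textit{short-range entanglement can be tested with a number of copies independent of the system size}. Say that a state has \textit{range} $r$ if some circuit with ancillas prepares it within light cones of radius $r$. For every integer $\ell\geq1$, we separate depth-$D$ states from arbitrary pure or mixed states that are $\eps$-far from range $O(D\ell)$, using
\[
\poly(D)\,(n/\eps)^{O(1/\ell)}+O(1/\eps^2)
\]
copies (Theorem~\ref{thm:main}). A constant-factor gap thus brings the cost below any prescribed power of $n$, and a logarithmic gap removes the dependence on $n$. For constant $D$, the experiment consists of Pauli measurements on single copies and of constant-depth circuits on pairs of copies. The classical processing takes polynomial time in one and two dimensions, and at most quasi-polynomial time in higher dimensions. For growing $D$ we bound only the number of copies; computational hardness in that regime is studied in~\cite{SKYH25}.

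The trade-off is optimal. For fixed $D\geq3$ and $\eps$, and for $r$ between a constant and a multiple of $\log n$, separating depth $D$ from range $r$ has sample complexity $n^{\Theta(1/r)}$, even if joint measurements are allowed. In particular, the logarithmic range in the constant-copy test cannot be reduced. If the second case is defined by a depth $D'$ instead of a range, the sample complexity is $n^{\Theta(1/\log D')}$ on the chain. In higher dimensions we determine this exponent up to a factor $O(\log\log D')$ (Corollary~\ref{cor:tight}).

The idea is as follows. A few copies give a rough estimate of most marginals, and hence a circuit that roughly disentangles the state. If we undo this circuit on two copies and run the product test, a small fraction of the swap tests fail. For a shallow state, these failures behave like anyons created in nearby pairs, and a matching decoder can pair them up locally. Conversely, suppose that a local decoder succeeds on some unknown state. Its output supplies a boundary correction which turns the swap of a region into a symmetry of the two copies. These corrected swaps let us cut bounded pieces out of several copies and assemble them into a whole copy, so the state has small range. The test never learns what the pieces are.

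Several ingredients come from earlier work. The assembly step adapts the covering argument of Landau and Liu~\cite{LL24}, with corrected swaps in place of accurately learned local inversions. We use the factorization of $W\otimes W^\dagger$ into conjugated local swaps~\cite{ANW11,HLB24}, and the analysis of the decoder draws on the cluster arguments of~\cite{DKLP02,KP13} and the fault-path expansion of~\cite{AGP06}. Our errors are coherent. A positive threshold for topological codes under coherent errors was recently proved by Tamiya and Koashi~\cite{TK26}. Here the error circuit need not consist of gates close to the identity, and we prove the required estimate directly.

\section{Preliminaries}

\subsection{Depth and range}

There is one qubit at each site of $\{1,\dots,m\}^d$, and $n=m^d$. Distances on the lattice are taken in the maximum norm. The constants $c,C>0$ and those hidden in asymptotic notation depend only on $d$, and also on $D$ or $\eps$ when these are declared fixed. Two states are \textit{$\eps$-far} if their trace distance $\frac12\|\rho-\sigma\|_1$ exceeds $\eps$. We assume $0<\eps\leq1/2$, and write $\ket0$ for the all-zero state of any number of qubits.

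\begin{definition}
\begin{enumerate}
\item A \emph{depth-$D$ circuit} consists of $D$ layers of disjoint gates, each acting on one qubit or on two neighboring qubits. A \emph{depth-$D$ state} is $U\ket0$ for such a circuit $U$.
\item Add finitely many ancilla qubits at each site, start from $\ket0$, apply layers of disjoint unitary gates, and discard the ancillas. If the gates of layer $i$ have diameter at most $r_i$ and $\sum_ir_i\leq r$, the resulting state has \emph{range $r$}.
\item That state has \emph{assisted depth $D'$} if there are at most $D'$ qubits per site and at most $D'$ layers, and each gate acts on at most two qubits, at equal or neighboring sites.
\end{enumerate}
\end{definition}

Depth $D$ and assisted depth $D$ both imply range $D$. In a state of range $r$, the marginal on regions at pairwise distance greater than $2r$ is a product over those regions, because their backward light cones are disjoint. The layout of a circuit is never assumed to be known.

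\subsection{Cells and tiles}

In Sections 2--5 we cut the lattice into cubes of side $D$, called \textit{cells}; the last cell in each direction may be shorter. The cells form a grid with nearest-neighbor edges, and in these sections distances are measured in cells, except when we state a range. Write $X^{+k}$ for the set of cells within distance $k$ of $X$, and $B(x,k)=\{x\}^{+k}$. Conjugation by a depth-$D$ circuit takes an operator supported on $X$ to one supported on $X^{+1}$.

Given an integer $\ell\geq1$, put
\[
J=2^d,\qquad w=\ell+2,\qquad u=2Jw .
\]
Cut the grid of cells, in the same way, into cubes of side $8u$, called \textit{tiles}. Give each tile one of $J$ colors according to the parities of its coordinates. For a tile $A$, let
\[
A_i=A^{+iu}\quad(i=1,2,3,4),\qquad Y_A=A_3^{+(\ell+1)} .
\]
The sets $A_4$ belonging to tiles of one color are disjoint, and $Y_A^{+2}\subseteq A_4$.

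\subsection{Swap patterns and the product test}

On two copies of a system, let $S_x$ exchange the two copies of cell $x$. These observables commute. Writing their eigenvalues as $(-1)^{s_x}$ gives a binary vector $s$, the \textit{swap pattern}. A swap pattern \textit{of $\ket\phi$} is the random outcome on $\ket\phi^{\otimes2}$. It is obtained by measuring corresponding qubits in the Bell basis and taking the parity of the number of singlets in each cell. Patterns are added modulo $2$.

We use the following form of~\cite[Theorem 1]{HM13}.

\begin{fact}\label{fact:HM}
Let $\ket a$ be a unit vector in a tensor product of finite-dimensional spaces, and let $1-\zeta$ be its largest squared overlap with a product unit vector. If $S$ swaps a uniformly random subset of the factors between two copies, then
$\mathbb E_S\,\bra a^{\otimes2}S\ket a^{\otimes2}\leq1-\frac{11}{512}\zeta$.
\end{fact}

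\subsection{Local energies}

Let $Q_x=I-\op00_x$ be the projector onto the nonzero strings of cell $x$. For a depth-$D$ circuit $V$, the operators $VQ_xV^\dagger$ are the terms of a parent Hamiltonian of $V\ket0$, as in~\cite{YW23}. For the unknown state $\rho$, set
\[
h_x(V)=\tr(\rho\,VQ_xV^\dagger).
\]
This number depends only on the marginal of $\rho$ on $B(x,1)$. To estimate it for many circuits at once, we use shadow tomography~\cite{Aar18}.

\begin{fact}\label{fact:shadow}
The expectations of $K$ known projectors in an unknown $q$-qubit state can all be estimated within $\eta$, with probability at least $1-\eta$, from $\poly(q,\log K,1/\eta)$ copies.
\end{fact}

For constant $q$, Pauli tomography does this with $O(\eta^{-2}\log(1/\eta))$ copies~\cite[Section 3.2]{YW23}.

\section{Decoding the swap patterns of a shallow state}

In this section we fix a tile $A$. We show that when a shallow state has been roughly disentangled on most of $A_4$, its swap patterns can be paired up by a local rule.

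\subsection{Sparse sets}

Enclose $A_4$ in a cube of side $2^b$, where $16u\leq2^b<32u$, and subdivide it dyadically down to single cells. For $T\subseteq A_4$, let $\kappa(T)$ be the number of dyadic cubes, of all sizes, that meet $T$.

\begin{observation}\label{obs:count}
The function $\kappa$ is monotone and satisfies
$\kappa(T\cup T')+\kappa(T\cap T')\leq\kappa(T)+\kappa(T')$.
At most $2^{Jk}$ nonempty sets $T$ have $\kappa(T)\leq k$.
\end{observation}

The first two statements hold for the contribution of each cube. For the third, traverse the cubes meeting $T$ in breadth-first order and record, with $J$ bits each, which of their children meet $T$. This record, padded with zeros, determines $T$.

\begin{definition}
A set $F\subseteq A_4$ is \emph{$\gamma$-sparse} if $|T|\leq\gamma(\kappa(T)+\ell)$ for every $T\subseteq F$. A set $E$ of edges is \emph{thin} if $|E\cap\Gamma|<|\Gamma|/6$ for every connected set $\Gamma$ of at least $\ell$ edges.
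\end{definition}

By monotonicity, the union of a $\gamma_1$-sparse set and a $\gamma_2$-sparse set is $(\gamma_1+\gamma_2)$-sparse. Let $\mathcal E(F)$ be the set of edges that lie inside $B(x,2)$ for some $x\in F$.

\begin{lemma}\label{lem:thin}
There is $\gamma=\gamma(d)\in(0,1)$ such that $\mathcal E(F)$ is thin whenever $F$ is $\gamma$-sparse.
\end{lemma}

\begin{proof}
Let $\Gamma$ be connected, with $|\Gamma|\geq\ell$ and vertex set $X$, and put $T=F\cap X^{+2}$. Some walk of at most $2|\Gamma|$ steps visits all of $X$. Cut it into at most $1+2|\Gamma|2^{-i}$ pieces of at most $2^i$ steps. The $2$-neighborhood of a piece meets at most $6^d$ dyadic cubes of side $2^i$. Summing over $i$ and using $b=O(\ell)$ gives
\[
\kappa(T)\leq6^d(b+1+4|\Gamma|)\leq C|\Gamma| .
\]
A ball of radius $2$ contains at most $d5^d$ edges. Hence
$|\mathcal E(F)\cap\Gamma|\leq d5^d|T|\leq d5^d\gamma(C+1)|\Gamma|$, which is less than $|\Gamma|/6$ for small $\gamma$.
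\end{proof}

We keep this value of $\gamma$ from now on.

\subsection{A local decoder}

For an edge set $M$, let $\partial M$ be the pattern of the degrees of $M$ modulo $2$. Enumerate the edges of the grid and give the $i$-th edge weight $1+2^{-i}$. Distinct edge sets then have distinct weights, and a set with fewer edges has smaller weight.

For an edge $e$, let $B_e$ consist of the cells within distance $\ell$ of an endpoint. Given a pattern $s$, let $M_e$ be the lightest edge set with $\partial M_e=s$ on $B_e$, or the empty set if there is none. Set $f_e(s)=1$ if $e\in M_e$, and $f_e(s)=0$ otherwise. The bit $f_e(s)$ depends only on $s$ restricted to $B_e$. It can be computed in time $\poly(\ell)$ by minimum-weight matching~\cite{EJ73}, after merging the cells outside $B_e$ into one vertex; only the relative order of the edges matters for the weights.

The \textit{check at $x$} is the equation
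\begin{equation}\label{eq:check}
s_x+\sum_{e\ni x}f_e(s)=0\pmod 2 .
\end{equation}
It involves only the cells in $B(x,\ell+1)$.

\begin{lemma}\label{lem:decoder}
If $E_1,E_2$ are thin and $s=\partial E_1+\partial E_2$ on $Y_A$, then $s$ satisfies the check at every $x\in A_3$.
\end{lemma}

\begin{proof}
Let $E$ be the symmetric difference of $E_1$ and $E_2$. Take edges $e,e'$ at $x$. Both $B_e$ and $B_{e'}$ lie in $Y_A$, so $E$ is a candidate for $M_e$ and for $M_{e'}$. Let $\Gamma$ be the edge set of the component of $x$ in $E\cup M_e\cup M_{e'}$.

Replacing $M_e\cap\Gamma$ by $E\cap\Gamma$ gives another candidate for $M_e$, so $|M_e\cap\Gamma|\leq|E\cap\Gamma|$. The same holds for $e'$. Thus $|\Gamma|\leq3|E\cap\Gamma|$, and thinness forces $|\Gamma|<\ell$. All vertices of $\Gamma$ therefore lie in $B_e\cap B_{e'}$. It follows that $M_e\cap\Gamma$ and $M_{e'}\cap\Gamma$ can be substituted for each other. By minimality they have equal weight, so they coincide.

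Consequently $f_{e'}(s)=1$ if and only if $e'\in M_e$. Fixing $e$ and summing over $e'\ni x$ gives $(\partial M_e)_x=s_x$.
\end{proof}

\subsection{Patterns after rough disentangling}

\begin{lemma}\label{lem:complete}
There are constants $\eta_0,c>0$ with the following property. Let $U,V$ be depth-$D$ circuits, $\ket\phi=V^\dagger U\ket0$, and $0<\eta\leq\eta_0$. Suppose that
\[
\mathcal B=\{x\in A_4:\ \bra\phi Q_x\ket\phi>3\eta\}
\]
is $(\gamma/2)$-sparse. Then the sum of two independent swap patterns of $\ket\phi$ satisfies all checks in $A_3$, except with probability at most $\eta^{c\ell}$.
\end{lemma}

\begin{proof}
Put $W=V^\dagger U$ and $\ket{\phi'}=W^\dagger\ket0$. Call a pattern \textit{good} if it agrees on $Y_A$ with $\partial E$ for some thin $E$. We will show that if $s,s'$ are independent swap patterns of $\ket\phi,\ket{\phi'}$, then $s+s'$ is good except with probability $\eta^{\Omega(\ell)}$. This suffices by Lemma~\ref{lem:decoder} and a union bound, since $s^{(1)}+s^{(2)}=(s^{(1)}+s')+(s^{(2)}+s')$.

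\textit{Step 1: an expansion into locally even operators.}
Consider a doubled system, and let $\Sigma_x$ exchange cell $x$ between its two halves. The unitaries
\[
g_x=(I\otimes W^\dagger)\,\Sigma_x\,(I\otimes W)
\]
commute, $g_x$ is supported on $B(x,2)$, and $\prod_xg_x\ket0=\ket\phi\ket{\phi'}$. Since $\Sigma_x$ fixes $\ket0\otimes(I-Q_x)\ket\phi$,
\[
\|(g_x-I)\ket0\|=\|(\Sigma_x-I)\ket0\ket\phi\|\leq2\|Q_x\ket\phi\| .
\]
The swap pattern of $\ket\phi\ket{\phi'}$, in which $S_x$ exchanges both halves of cell $x$ with those of a second doubled system, is distributed as $s+s'$. On these two doubled systems write $g_x\otimes g_x=I+\Delta_x$ and $\Delta_F=\prod_{x\in F}\Delta_x$. Then
\begin{equation}\label{eq:small}
\|\Delta_x\|\leq2,\qquad \|\Delta_x\ket0\|\leq\sqrt{48\eta}\quad\text{for }x\in A_4\setminus\mathcal B .
\end{equation}
The unitaries with $x\notin A_4$ can be applied last, and they act outside $Y_A$. So the pattern on $Y_A$ has the same distribution in the state
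\[
\ket\Theta=\prod_{x\in A_4}(I+\Delta_x)\ket0=\sum_{F\subseteq A_4}\Delta_F\ket0 .
\]

The operator $\Delta_x$ commutes with $S_y$ for $y\notin B(x,2)$, and with $\prod_{y\in B(x,2)}S_y$. It can therefore change the pattern only on an even subset of $B(x,2)$. Any such subset is the boundary of an edge set inside that connected ball. As $\ket0$ has pattern zero, $\Delta_F\ket0$ is supported on patterns $\partial E$ with $E\subseteq\mathcal E(F)$. If $F$ is $\gamma$-sparse, all of these are good by Lemma~\ref{lem:thin}. The probability of a pattern that is not good is thus at most $\|\Theta_{\rm bad}\|^2$, where
\[
\ket{\Theta_{\rm bad}}=\sum_{F\text{ not $\gamma$-sparse}}\Delta_F\ket0 .
\]

\textit{Step 2: inclusion--exclusion.}
Put $\chi(T)=|T|-\gamma\kappa(T)$, and call $T$ \textit{heavy} if $\chi(T)>\gamma\ell$. A set fails to be $\gamma$-sparse exactly when it contains an inclusion-minimal heavy set. If $T$ is heavy and $T'$ is minimal heavy, then $\chi(T')\geq\chi(T\cap T')$, and Observation~\ref{obs:count} gives
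\[
\chi(T\cup T')\geq\chi(T)+\chi(T')-\chi(T\cap T')\geq\chi(T).
\]
So every nonempty union of minimal heavy sets is heavy. Expanding the product below, we obtain
\[
\mathbf 1[F\text{ not $\gamma$-sparse}]
=1-\prod_{T\text{ minimal heavy}}\bigl(1-\mathbf 1[T\subseteq F]\bigr)
=\sum_{T\text{ heavy}}\mu(T)\,\mathbf 1[T\subseteq F]
\]
for some coefficients $\mu(T)$. The left side takes values in $\{0,1\}$, so M\"obius inversion gives $|\mu(T)|\leq2^{|T|}$. Moreover,
$\sum_{F\supseteq T}\Delta_F=\prod_{x\in A_4\setminus T}(I+\Delta_x)\,\Delta_T$,
and the product on the right is unitary. Hence
\[
\|\Theta_{\rm bad}\|\leq\sum_{T\text{ heavy}}2^{|T|}\,\|\Delta_T\ket0\| .
\]

\textit{Step 3: summing over heavy sets.}
Let $T$ be heavy with $|T|=k$. Then $k>\gamma\ell$ and $\kappa(T)<k/\gamma$. Also $|T\cap\mathcal B|\leq\frac\gamma2(\kappa(T)+\ell)<k/2$. Some residue class modulo $5$ therefore contains at least $k/(2\cdot5^d)$ cells of $T\setminus\mathcal B$. Their operators $\Delta_x$ have disjoint supports, so the norms of their actions on $\ket0$ multiply. Applying these operators first and using \eqref{eq:small}, we get $\|\Delta_T\ket0\|\leq2^k(48\eta)^{k/(4\cdot5^d)}$. By Observation~\ref{obs:count},
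\[
\|\Theta_{\rm bad}\|\leq\sum_{k>\gamma\ell}\Bigl(4\cdot2^{J/\gamma}(48\eta)^{1/(4\cdot5^d)}\Bigr)^k\leq\eta^{\gamma\ell/(8\cdot5^d)},
\]
once $\eta_0$ is small enough that the bracket is at most $\frac12\eta^{1/(8\cdot5^d)}$.
\end{proof}

\section{A property of states with decodable patterns}\label{sec:sound}

We now prove a converse, in which nothing is assumed about the state $\rho$. Fix an arbitrary depth-$D$ circuit $V_A$ for each tile $A$. Circuits of different tiles need not agree.

\begin{definition}\label{def:round}
A \emph{round of color $j$} uses four copies of $\rho$. For every tile $A$ of color $j$, undo $V_A$ on each copy and measure the swap pattern on $Y_A$, once on copies $1,2$ and once on copies $3,4$. The round accepts if, for all these tiles, the sum of the two patterns satisfies every check in $A_3$.
\end{definition}

Only the gates of $V_A$ in the light cone of $Y_A$ are undone. They lie in $A_4$, so the tiles of one color can be treated simultaneously.

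\begin{theorem}\label{thm:sound}
Suppose that, for every color, a round rejects $\rho$ with probability at most $\delta\leq1/4$. Then $\rho$ is within trace distance $16J\sqrt\delta$ of a state of range $12(J+1)uD=O(D\ell)$. That state is prepared by $J+1$ layers of gates, with at most $4J+2$ qubits per site.
\end{theorem}

\subsection{Corrected swaps}

Group copies $1,3$ into a register $\sR$ and copies $2,4$ into a register $\sR'$. Each register is in the state $\tau=\rho\otimes\rho$; let $\ket\tau$ be a purification. The sum of the two measured patterns is the swap pattern $s$ between $\sR$ and $\sR'$. Regard the entries of $s$ as commuting operators. For a tile $A$ and $x\in A_3$, define
\[
G_x=V_A^{\otimes4}\,(-1)^{s_x+\sum_{e\ni x}f_e(s)}\,V_A^{\dagger\otimes4},
\qquad G_X=\prod_{x\in X}G_x\quad(X\subseteq A_3).
\]
For one color, the $G_x$ are commuting Hermitian involutions, $G_x$ is supported on $B(x,w)$, and the round accepts exactly on their common $+1$ eigenspace. Consequently \textit{every} product $G$ of such operators of one color satisfies
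\begin{equation}\label{eq:inv}
\bra\tau^{\otimes2}G\ket\tau^{\otimes2}\geq1-2\delta,
\qquad\|(G-I)\ket\tau^{\otimes2}\|\leq2\sqrt\delta ,
\end{equation}
regardless of the number of factors.

\begin{observation}\label{obs:swap}
Conjugation by $G_X$ enlarges supports by at most $2w$. If $B(y,2w)\subseteq X$, then $G_XOG_X=S_yOS_y$ for every operator $O$ on cell $y$ of $\sR\sR'$.
\end{observation}

\begin{proof}
The first statement holds because the factors commute and have diameter at most $2w$. For the second, note that edges inside $X$ occur twice in $G_X$. Thus
\[
G_X=V_A^{\otimes4}\Bigl(\prod_{x\in X}S_x\prod_{e\text{ leaving }X}(-1)^{f_e(s)}\Bigr)V_A^{\dagger\otimes4}.
\]
The operator $V_A^{\dagger\otimes4}OV_A^{\otimes4}$ is supported on $B(y,1)$, which is disjoint from $B_e$ for each $e$ leaving $X$. The bracket therefore acts on it as the swap of the whole registers, and this swap commutes with $V_A^{\otimes4}$.
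\end{proof}

\subsection{Distant regions are jointly independent}

Let $I_j$ be the union of the sets $A_2$ over the tiles of color $j$.

\begin{lemma}\label{lem:product}
The marginal of $\tau$ on $I_j$ is within trace distance $14\sqrt\delta$ of a product $\bigotimes_A\sigma_A$, where $\sigma_A$ is a state on $A_2$.
\end{lemma}

\begin{proof}
Call this marginal $\alpha$. Choose any set $\mathcal T$ of tiles of color $j$, and let $S$ swap the regions $A_2$ with $A\in\mathcal T$. By Observation~\ref{obs:swap}, the vector $\prod_{A\in\mathcal T}G_{A_3}\ket\tau^{\otimes2}$ purifies $\alpha_2=S(\alpha\otimes\alpha)S$. The vector $\ket\tau^{\otimes2}$ purifies $\alpha_1=\alpha\otimes\alpha$. By \eqref{eq:inv}, Uhlmann's theorem and H\"older's inequality,
\[
1-2\delta\leq\|\alpha_1^{1/2}\alpha_2^{1/2}\|_1
\leq\|\alpha_1^{1/4}\|_4\,\|\alpha_1^{1/4}\alpha_2^{1/4}\|_2\,\|\alpha_2^{1/4}\|_4
=\bigl(\tr\sqrt{\alpha_1}\sqrt{\alpha_2}\bigr)^{1/2}.
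\]

Regard $\sqrt\alpha$ as a unit vector $\ket a$ in the tensor product of the Hilbert--Schmidt spaces of the regions $A_2$. This is the canonical purification of $\alpha$. On two copies, the map $\widetilde S:Z\mapsto SZS$ is the swap of the factors indexed by $\mathcal T$. Therefore
\[
\bra a^{\otimes2}\widetilde S\ket a^{\otimes2}=\tr\sqrt{\alpha_1}\sqrt{\alpha_2}\geq1-4\delta
\]
for every $\mathcal T$. By Fact~\ref{fact:HM}, $\ket a$ has squared overlap at least $1-187\delta$ with a product vector. Tracing out the purifying systems proves the lemma.
\end{proof}

\subsection{Assembling the state}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Take registers $\sR_0,\dots,\sR_J$, each in the state $\tau$. Let $G^{(j)}$ be the product of $G_{A_1}$ over the tiles of color $j$, applied to $\sR_0\sR_j$, and put $\mathcal G=G^{(J)}\cdots G^{(1)}$. By \eqref{eq:inv} and the triangle inequality,
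\[
\|(\mathcal G-I)\ket\tau^{\otimes(J+1)}\|\leq2J\sqrt\delta .
\]
So the output on $\sR_0$ is within trace distance $2J\sqrt\delta$ of $\tau$.

We claim that this output depends only on the input marginal on the regions $I_j$ of the registers $\sR_j$, $j\geq1$. Let $O$ act on a cell $x$ of $\sR_0$, and let $x$ lie in a tile $A$ of color $j$. We compute $\mathcal G^\dagger O\mathcal G$ one layer at a time.

After conjugation by $G^{(J)},\dots,G^{(j+1)}$, the operator is supported on $B(x,2w(J-1))$ in $\sR_0$ and on $I_k$ in $\sR_k$ for $k>j$. It acts trivially on $\sR_j$. Every cell $y$ of that ball satisfies $B(y,2w)\subseteq A_1$. By Observation~\ref{obs:swap}, conjugation by $G^{(j)}$ moves the entire $\sR_0$ part of the operator into the region $I_j$ of $\sR_j$. The result acts trivially on $\sR_0,\dots,\sR_{j-1}$, so the remaining layers commute with it. Single-cell operators generate all operators on $\sR_0$, which proves the claim.

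We may therefore start $\sR_0$, and each $\sR_j$ outside $I_j$, in $\ket0$ without changing the output. On $I_j$, substitute the product state of Lemma~\ref{lem:product}. This changes the output by at most $14J\sqrt\delta$ in total. The new input is prepared by one layer of gates, each creating a purification of one $\sigma_A$. The circuit $\mathcal G$ adds $J$ layers. Every gate is supported on some $A_2$, which has diameter at most $12uD$ in lattice sites. Each site holds $2(J+1)$ register qubits and at most $2J$ purifying qubits. Finally, discard everything except the first copy in $\sR_0$.
\end{proof}

\section{Testing circuit complexity with few copies}

\begin{theorem}\label{thm:main}
For all integers $D,\ell\geq1$ there is a test that uses
\[
N\leq CD^C(n/\eps)^{C/\ell}+C/\eps^2
\]
copies of an unknown state $\rho$ and, with probability at least $0.99$,
\begin{enumerate}
\item accepts if $\rho$ is a depth-$D$ state;
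\item rejects if $\rho$ is $\eps$-far from every state of range $CD\ell$.
\end{enumerate}
In particular, $\poly(D)+O(1/\eps^2)$ copies suffice for range $O(D\log(n/\eps))$.
\end{theorem}

\begin{proof}
Let $c_1$ be the smaller of $\gamma/8$ and the constant $c$ of Lemma~\ref{lem:complete}. For a sufficiently small constant $\eta_1\leq\eta_0$, set
\[
\delta=(\eps/16J)^2,\qquad \eta=\eta_1(\eps/n)^{2/(c_1\ell)} .
\]
Let $\mathcal V$ be the set of depth-$D$ circuits whose gates come from a fixed net of precision $\eta/(2D(3D)^d)$ in operator norm. The light cone of a cell contains at most $D(3D)^d$ gates. So, for each $x$, the number $K$ of distinct projectors $VQ_xV^\dagger$ with $V\in\mathcal V$ satisfies $\log K=O(D^{d+1}\log(D/\eta))$. We run Algorithm~\ref{alg:test}.

\begin{algorithm}[ht]
\caption{Testing short-range entanglement}\label{alg:test}
\KwIn{copies of $\rho$, and $D,\ell,\eps$}
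For each residue class of cells modulo $5$, take a fresh batch of copies. For every $x$ in the class, apply Fact~\ref{fact:shadow} on $B(x,1)$ to obtain estimates $\hat h_x(V)$ for all $V\in\mathcal V$\;
For each tile $A$, find $V_A\in\mathcal V$ such that the set of \emph{flagged} cells $\{x\in A_4:\hat h_x(V_A)>2\eta\}$ is $(\gamma/4)$-sparse. Reject if there is none\;
For each color, run $\lceil5/\delta\rceil$ rounds (Definition~\ref{def:round}) on fresh copies. Accept if all rounds accept\;
\end{algorithm}

Step 1 uses $\poly(D,1/\eta)$ copies and Step 3 uses $4J\lceil5/\delta\rceil$. This gives the bound on $N$.

Suppose that $\rho$ is $\eps$-far from range $12(J+1)uD$. Whichever circuits are chosen in Step 2, Theorem~\ref{thm:sound} provides a color whose rounds reject with probability greater than $\delta$. The test then accepts with probability at most $e^{-5}<0.01$.

Now suppose that $\rho$ is the depth-$D$ state $U\ket0$. Let $F_0$ be the set of cells at which some estimate is wrong by more than $\eta$. Within one residue class, the regions $B(x,1)$ have disjoint backward light cones, so they are in a product state. Different classes use different copies. The events $x\in F_0$ are therefore independent, and each has probability at most $\eta$. If $F_0\cap A_4$ is not $(\gamma/4)$-sparse, it contains a set $T$ of some size $k>\gamma\ell/4$ with $\kappa(T)<4k/\gamma$. By Observation~\ref{obs:count}, this has probability at most
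\[
\sum_{k>\gamma\ell/4}\bigl(2^{4J/\gamma}\eta\bigr)^k\leq\eta^{\gamma\ell/8}.
\]

Assume that $F_0\cap A_4$ is $(\gamma/4)$-sparse for every tile. Rounding the gates of $U$ to the net gives $V^*\in\mathcal V$ with $h_x(V^*)\leq\eta$ for all $x$. Its flagged cells lie in $F_0$, so Step 2 does not reject. For any circuit $V_A$ that Step 2 may return, a cell of $A_4$ with $h_x(V_A)>3\eta$ is flagged or belongs to $F_0$. Such cells thus form a $(\gamma/2)$-sparse set, and Lemma~\ref{lem:complete} applies to each tile in each round. There are at most $n$ tiles, so the total probability of rejection is at most
\[
n\bigl(1+\lceil5/\delta\rceil\bigr)\eta^{c_1\ell}\leq C\eta_1^{c_1}\leq0.01 .
\]
The last assertion of the theorem is the case $\ell=\lceil\log(n/\eps)\rceil$.
\end{proof}

The test tolerates noise. If $\bra\psi\rho\ket\psi\geq1-0.01/N$ for a depth-$D$ state $\ket\psi$, then $\rho^{\otimes N}$ is within trace distance $0.1$ of $\op\psi\psi^{\otimes N}$, and the test accepts with probability at least $0.89$. For fixed $D$ and $\ell=\lceil\log(n/\eps)\rceil$, the tolerated infidelity is $\Omega(\eps^2)$, independent of $n$.

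\subsection{Running time}

\begin{theorem}
Fix $D$ and let $\ell\leq\lceil\log(n/\eps)\rceil$. Algorithm~\ref{alg:test} can be implemented by constant-depth circuits on at most two copies at a time. Its running time is $(n/\eps)^{O(1)}$ for $d\leq2$, and $(n/\eps)^{O(\ell^{d-2})}$ for $d\geq3$.
\end{theorem}

\begin{proof}
Step 1 can use Pauli tomography. Step 3 consists of depth-$D$ circuits, Bell measurements and matching. It remains to carry out the search in Step 2.

Describe a circuit by labeling each cell with the gates that touch it. There are $\eta^{-O(1)}$ labels. Their consistency is a condition on adjacent cells, and whether $x$ is flagged depends only on the labels in $B(x,1)$. For a dyadic cube $\Omega$, let $\Phi(\Omega)$ be the maximum of $|T|-\frac\gamma4\kappa_\Omega(T)$ over sets $T\subseteq\Omega$ of flagged cells, where $\kappa_\Omega$ counts only dyadic cubes contained in $\Omega$. Then
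\[
\Phi(\Omega)=\max\Bigl\{0,\ \sum_{\Omega'\text{ child of }\Omega}\Phi(\Omega')-\frac\gamma4\Bigr\}
\]
unless $\Omega$ is a single cell. The flagged set is $(\gamma/4)$-sparse exactly when $\Phi\leq\gamma\ell/4$ at the root.

For each $\Omega$ and each labeling of the cells within distance $2$ of its boundary, tabulate the minimum of $\Phi(\Omega)$ over consistent labelings of its other cells. The recursion is monotone. So, once the labels near the boundaries of the children are fixed, the children can be minimized separately. This involves $O(\ell^{d-1})$ labels, and each table is computed in time $\eta^{-O(\ell^{d-1})}$. The stated bounds follow from $\eta^{-\ell}=(n/\eps)^{O(1)}$.
\end{proof}

\subsection{From range to depth}

The gates in Theorem~\ref{thm:sound} act on many qubits. We next bound their cost in two-qubit gates.

\begin{theorem}\label{thm:depth}
Fix $D$ and $\eps$, and let $C\leq D'\leq n$. Depth-$D$ states can be distinguished from states that are $\eps$-far from assisted depth $D'$ using $n^{O(1/\log D')}$ copies if $d=1$, and $n^{O(\log\log D'/\log D')}$ copies for every $d$.
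\end{theorem}

\begin{proof}
On the chain, each gate of Theorem~\ref{thm:sound} acts on $O(\ell)$ qubits in an interval, so it is a product of $2^{O(\ell)}$ local two-qubit gates~\cite[Section 4.5]{NC11}. Take $\ell=\lfloor c\log D'\rfloor$.

For general $d$, take $\ell=\lfloor c\log D'/\log\log D'\rfloor$ and let $\delta$ be a sufficiently small constant. Decrease $\eta$, if necessary, so that $|A_4|\leq\eta^{-1/(2\cdot5^d)}$. Make two changes to the algorithm. In Step 2, require at most $\gamma\ell/4$ flagged cells, which implies $(\gamma/4)$-sparsity. In Step 3, add $\lceil5/\delta\rceil$ trials per color in which the circuits $V_A$ are undone on one copy and the sets $A_3$ are measured in the computational basis. Reject if some $A_3$ has more than $2\ell$ nonzero cells.

Consider a depth-$D$ state and one tile. The event $|F_0\cap A_4|>\gamma\ell/4$ has probability at most $(|A_4|\eta)^{\gamma\ell/4}$. Outside this event, Step 2 succeeds and at most $\ell$ cells of $A_4$ have $h_x(V_A)>3\eta$. A new trial then fails only if $\ell$ of the other cells are all nonzero. Cells in one residue class modulo $5$ give independent outcomes, so this has probability at most $|A_4|^\ell(3\eta)^{\ell/5^d}$. Both bounds are $\eta^{\Omega(\ell)}$. After decreasing $c_1$, the union bound in Theorem~\ref{thm:main} applies again. The number of copies is $\poly(\ell)\,n^{O(1/\ell)}$, which is within the claimed bound since $D'\leq n$.

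Conversely, suppose that every round and every new trial rejects with probability at most $\delta$. Put $Z=A^{+(u+w+1)}$. On one register, let $\mathcal A$ be the algebra of operators on $Z$, conjugated by $V_A^{\otimes2}$. This algebra is supported on $A_2$, and it contains all operators on $A^{+(u+w)}$. The latter region contains the support of $G_{A_1}$, so the assembly in Section~\ref{sec:sound} uses only the restriction of $\sigma_A$ to $\mathcal A$.

Let $P_A\in\mathcal A$ be the conjugate of the projector onto strings with at most $2\ell$ nonzero cells of $Z$ in each of the two copies. For each color, $\tau$ passes $\bigotimes_AP_A$ with probability at least $1-2\delta$. By Lemma~\ref{lem:product}, $\bigotimes_A\sigma_A$ passes it with probability at least $1-16\sqrt\delta$. By the gentle measurement lemma, conditioning every $\sigma_A$ on $P_A$ changes the product by $O(\delta^{1/4})$ in trace distance. For small $\delta$, the assembled state is still within $\eps$ of $\rho$.

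With $V_A$ undone, each conditioned state on $Z$ has a purification with $2^{O(\ell\log\ell)}$ nonzero amplitudes. It is prepared by that many two-level unitaries, each costing $\poly(\ell)$ local gates~\cite[Section 4.5]{NC11}. We then apply the gates of $V_A$ in the backward light cone of $A^{+(u+w)}$. Finally, $G_{A_1}$ needs only $\poly(\ell)$ gates and ancillas, because the decoder runs in polynomial time. The assembled state has assisted depth $2^{O(\ell\log\ell)}\leq D'$.
\end{proof}

\section{Lower bound on the sample complexity}

We return to distances measured in lattice sites. Let $\mathcal C_r$ be the set of states that have range $r$ or assisted depth $2^r$.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $r$ be an integer with $1\leq r\leq c\log n$. Suppose that a test accepts every depth-$3$ state, and rejects every pure state that is $\frac12$-far from all of $\mathcal C_r$, each with probability at least $2/3$. Then it uses at least $n^{c/r}$ copies, even with joint measurements.
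\end{theorem}

As in~\cite{SW22}, we spread a weak perturbation over many independent blocks. We hide it in a background of depth-$3$ states, which produce the same long-range excitation with small probability.

Let $t\geq1$ be the number of copies. Put $k=C_0r$ for a large integer constant $C_0$, and $K=2^k$. A \textit{block} is a line of $3k$ consecutive qubits $a_1,z_1,b_1,\dots,a_k,z_k,b_k$. For small $c$, the lattice contains $M\geq\sqrt n$ blocks at pairwise distance greater than $2^{r+1}$. Every state in $\mathcal C_r$ has a product marginal on these blocks. Set $\beta=800/M\leq1/2$.

For $y\in\{0,1\}^k$, let $x_y$ be the string with $a_1=b_k=1$, $(z_1,\dots,z_k)=y$, and all other bits zero. For a phase $\varphi$ and signs $v\in\{\pm1\}^K$, define
\[
\ket\xi=\sqrt{1-\beta}\,\ket0+e^{i\varphi}\sqrt{\beta/K}\sum_yv_y\ket{x_y}.
\]
Call $\ket\xi$ \textit{hard} if $\bra\xi\sigma\ket\xi\leq1-\beta/100$ whenever $\sigma$ is the marginal on this block of a state in $\mathcal C_r$.

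\subsection{Most perturbations are hard}

We use Warren's bound~\cite{War68} in the form given in~\cite{GJ95}: $K$ real polynomials of degree at most $\Delta$ in $P\leq K$ variables realize at most $(8e\Delta K/P)^P$ sign vectors in $\{-,0,+\}^K$.

\begin{lemma}\label{lem:hard}
For each $\varphi$, the state $\ket\xi$ is hard for at least half of the choices of $v$.
\end{lemma}

\begin{proof}
Suppose that $\bra\xi\sigma\ket\xi>1-\beta/100$.

First let $\sigma$ come from a state of range $r$, and let $q$ be the distribution of the bits $a_1,b_k$ in $\sigma$. Suitable purifications of $\sigma$ and $\ket\xi$ are within Euclidean distance $0.15\sqrt\beta$. Hence
\[
\sqrt{q_{00}}\geq\tfrac12,\qquad\sqrt{q_{11}}\geq0.85\sqrt\beta,\qquad\sqrt{q_{01}},\sqrt{q_{10}}\leq0.15\sqrt\beta .
\]
But the two qubits are at distance $3k-1>2r$, so $q_{00}q_{11}=q_{01}q_{10}$. This is a contradiction.

So $\sigma$ comes from a state of assisted depth $2^r$. The backward light cone of the block contains at most $L=(3k+2^{r+1})^d4^r$ gates and qubits. After padding with identities, there are at most $L^{2L}$ layouts of $L$ gates. For each layout, the $K$ numbers $\operatorname{Re}(e^{-i\varphi}\bra{x_y}\sigma\ket0)$ are polynomials of degree at most $2L$ in $32L$ real variables. For large $C_0$ we have $32L\leq K$, and the total number of their sign vectors is at most
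\[
L^{2L}(2K)^{32L}\leq2^{K/10}.
\]
On the other hand, $\|\sigma-\op\xi\xi\|_1\leq\sqrt\beta/5$, so
\[
\sum_y\Bigl|e^{-i\varphi}\bra{x_y}\sigma\ket0-v_y\sqrt{\beta(1-\beta)/K}\Bigr|^2\leq\beta/25 .
\]
Each coordinate whose sign differs from $v_y$ contributes at least $\beta/(2K)$, so there are at most $0.08K$ of them. A given sign vector is that close to at most $2^{0.41K}$ choices of $v$. Altogether at most $2^{0.51K}\leq2^{K-1}$ choices fail to be hard.
\end{proof}

\subsection{A depth-three background}

Let $\ket{w_y}$ be the uniform superposition of the $t$ states in which one copy of the block is $\ket{x_y}$ and the others are $\ket0$. Put $\omega=K^{-1}\sum_y\op{w_y}{w_y}$.

\begin{lemma}\label{lem:background}
There is a distribution $\nu$ on depth-$3$ states of a block such that
$\mathbb E_\nu\op\psi\psi^{\otimes t}\geq\lambda\omega$, where $\lambda=(6t)^{-2k}$.
\end{lemma}

\begin{proof}
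Choose $y$ uniformly and let $\sin^2\theta=1/(t+1)$. The first layer prepares $\cos\theta\ket{00}+\sin\theta\ket{11}$ on each pair $a_jz_j$. The second acts on $z_jb_j$, fixing $\ket{00}$ and sending $\ket{10}$ to $\ket{y_j1}$. Each triple is now in the state $\cos\theta\ket{000}+\sin\theta\ket{1y_j1}$. The third layer acts on each pair $b_ja_{j+1}$, rotating the span of $\ket{00},\ket{11}$ by $\theta$ and fixing $\ket{01},\ket{10}$. Call the output $\ket{\psi_y}$.

A pair $b_ja_{j+1}$ can end in $\ket{00}$ only if its two triples were both zero or both nonzero. Projecting all these pairs onto $\ket{00}$ therefore leaves
\begin{equation}\label{eq:two}
\cos^{2k-1}\theta\,\ket0\pm\sin^{2k-1}\theta\,\ket{x_y}.
\end{equation}

To define $\nu$, apply an independent uniformly random phase gate to each qubit, and absorb it into the last gate on that qubit. On $t$ copies, averaging these phases removes all coherence between different occupation vectors. Here the occupation of a qubit is its number of ones, summed over the copies. By \eqref{eq:two}, the component of $\ket{\psi_y}^{\otimes t}$ with occupation vector $x_y$ is a multiple of $\ket{w_y}$. Its squared norm is
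\[
t\bigl(\cos^{2(t-1)}\theta\,\sin^2\theta\bigr)^{2k-1}\geq(e(t+1))^{-(2k-1)}\geq\lambda .
\]
The phase average thus dominates $\lambda\op{w_y}{w_y}$. Now average over $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define two ensembles, each with independent blocks and with $\ket0$ on all other qubits. In the first, a block is $\ket0$ with probability $1/2$ and is drawn from $\nu$ otherwise. All these states have depth $3$. In the second, the option $\ket0$ is replaced by $\ket\xi$ with uniformly random $\varphi$ and $v$.

By Lemma~\ref{lem:hard}, a state of the second ensemble has at least $M/8$ hard blocks with probability at least $0.99$. In that case its expectation in any state of $\mathcal C_r$ is at most $(1-\beta/100)^{M/8}\leq1/e$, so it is $\frac12$-far from $\mathcal C_r$. The averaged $t$-copy states of the two ensembles must therefore have trace distance at least $0.3$.

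For one block, Lemma~\ref{lem:background} gives $\mathbb E_\nu\op\psi\psi^{\otimes t}=\lambda\omega+(1-\lambda)\omega'$ for some state $\omega'$. Averaging over $\varphi$ and then over $v$ gives
\[
\mathbb E\op\xi\xi^{\otimes t}=p_0\op00+p_1\omega+p_2\omega''
\]
for some state $\omega''$, where $1-p_0\leq t\beta$, $p_1\leq t\beta$ and $p_2\leq(t\beta)^2/2$. So the two averaged block states are mixtures of the same four states $\op00,\omega,\omega',\omega''$, with weights
\[
\pi=\tfrac12(1,\ \lambda,\ 1-\lambda,\ 0),\qquad \pi'=\tfrac12(p_0,\ \lambda+p_1,\ 1-\lambda,\ p_2).
\]
Their squared Hellinger distance is
\[
\sum_i\bigl(\sqrt{\pi_i}-\sqrt{\pi'_i}\bigr)^2\leq\frac{(t\beta)^2}2+\frac{(t\beta)^2}{8\lambda}+\frac{(t\beta)^2}4\leq\frac{(t\beta)^2}\lambda .
\]
This quantity is subadditive over independent blocks, and it bounds the squared total variation distance of the weights. Hence
\[
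0.09\leq M(t\beta)^2/\lambda\leq800^2\,(6t)^{2k+2}/M .
\]
Since $M\geq\sqrt n$ and $k=C_0r$, we get $6t\geq n^{\Omega(1/r)}$. The factor $6$ is absorbed when $r\leq c\log n$ with $c$ small.
\end{proof}

Combining Theorems~\ref{thm:main}, \ref{thm:depth} and~\ref{thm:lower} gives the trade-off.

\begin{corollary}\label{cor:tight}
Fix $D\geq3$ and $\eps$, and let $n$ be large. Let $C\leq r\leq c\log n$ and $C\leq D'\leq n^c$. The sample complexity of distinguishing depth-$D$ states from states that are $\eps$-far from
\begin{enumerate}
\item range $r$ is $n^{\Theta(1/r)}$, in every dimension;
\item assisted depth $D'$ is $n^{\Theta(1/\log D')}$, on the chain;
\item assisted depth $D'$ lies between $n^{\Omega(1/\log D')}$ and $n^{O(\log\log D'/\log D')}$, in every dimension.
\end{enumerate}
\end{corollary}

The term $1/\eps^2$ in Theorem~\ref{thm:main} is also necessary for range $r$, whenever the lattice has two sites at distance greater than $2r$. Place $\sqrt{1-p}\ket{00}+\sqrt p\ket{11}$ on them, with $p\leq1/2$, and $\ket0$ elsewhere. The connected Pauli-$X$ correlation of the two sites makes this state $\Omega(\sqrt p)$-far from range $r$, while telling it apart from $\ket0$ takes $\Omega(1/p)$ copies.

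\section{Conclusion and Discussion}

Learning a shallow lattice state takes a number of copies that grows at least linearly with the system. Recognizing its short-range entanglement takes a constant number, provided that a logarithmic light cone is accepted, and every smaller light cone has a price that we have determined up to the constant in the exponent. Marginals remain the starting point of the test, but rough estimates of most of them are enough. The global guarantee comes from the two-copy measurements.

Several questions remain. Our upper bounds need a gap between the two cases, so they do not determine the sample complexity of the problem in~\cite{YW23}, where the same depth appears on both sides. As in~\cite{LL24}, the circuits that we certify may discard ancillas, and we do not know whether this can be avoided at the same cost. In dimensions three and higher, it is open whether a constant-copy test can run in polynomial time.

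It would also be interesting to test membership in a topologically ordered phase. The corrected swaps of Section~\ref{sec:sound} cannot exist for a state that is far from all states of small range, by Theorem~\ref{thm:sound} itself. A test for such a phase would have to exchange the local excitations of two copies while leaving their topological degrees of freedom in place.

\end{document}
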